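\documentclass{article}

\usepackage{amsthm,amsmath,amsfonts,bm,geometry}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\vect}[1]{\overrightarrow{\bm{#1}}}
\newcommand{\poa}{\mathrm{PoA}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\E}{\mathbb{E}}

\title{Expensive inoculation equilibria in every bounded degree graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the inoculation game on a connected $n$-node graph, each node either pays $C$ for protection or risks an infection that costs $L$. No Nash equilibrium costs more than $\min\{C,L\}n$. DiCicco, Poskanzer and Reichman used this estimate to bound the price of anarchy (PoA), and showed that it is attained on stars and on vertex-transitive graphs. We study how far it can be improved on other graphs. Our main result is that \emph{every} connected graph of maximum degree $\Delta$ has, for \emph{all} $C$ and $L$, a pure equilibrium of cost at least $\min\{C,L\}n/(23\Delta)$. On bounded degree graphs, the social optimum therefore determines the PoA up to a factor that is independent of the costs. For $t=Cn/L\in[1,n]$, the largest factor by which the estimate can exceed the cost of the worst equilibrium has order $\min\{\Delta,n^{1/3},t,n/t\}$. We prove this up to a constant when $t\ge\min\{\Delta^2,n^{2/3}\}$, and up to $O(\log\Delta)$ in general. For planar graphs the factor is $\Theta(\min\{\sqrt\Delta,\sqrt t,n/t\})$.
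\end{abstract}

\section{Introduction}

When the members of a network decide individually whether to protect themselves against a contagion, the outcome can be much worse than a coordinated one. The \emph{inoculation game} of Aspnes, Chang and Yampolskiy~\cite{ACY} is a standard model of this effect. A node may inoculate at cost $C$. An infection then starts at a random node and spreads through unprotected nodes, each of which loses $L$. The \emph{price of anarchy} (PoA) compares the worst Nash equilibrium with the social optimum.

To compute the PoA one must understand both quantities. The optimum is a graph partitioning problem. For the equilibria, DiCicco, Poskanzer and Reichman~\cite{DPR} rely on the simple fact that no player pays more than $\min\{C,L\}$, which gives
\begin{equation}\label{eq:ub}
\poa(G)\le \frac{\min\{C,L\}\,n}{\opt(G)} .
\end{equation}
From this they deduce that $\poa(G)=O(\sqrt{n\Delta})$ in graphs of maximum degree $\Delta$. Their lower bounds for bounded degree graphs, trees and planar graphs are stated for $C\ge L$, where \eqref{eq:ub} is an equality because nobody needs to inoculate. They then ask whether cheaper inoculation can make the worst equilibrium much cheaper, and point out that for $L/n<C<L$ it is unclear whether an equilibrium of cost $Cn$ exists. They construct one for stars and for vertex-transitive graphs.

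We study this question on arbitrary graphs. A network on which \eqref{eq:ub} is far from tight is one where, in every equilibrium, most players are much better off than they would be by inoculating. We address the following points.

\begin{itemize}
\item Can such a network have bounded degree? We show that it cannot: \eqref{eq:ub} is tight within a factor $23\Delta$ on every connected graph, for all costs. The proof rests on a new way to pack connected sets that have no edges between them.

\item How much can be gained when large degrees are allowed? We construct graphs on which all equilibria, pure or mixed, are cheap. They match our general bound up to a factor $O(\log\Delta)$, and up to a constant when $C/L$ is fixed and $n$ is large.
\end{itemize}

Appendix~\ref{sec:other} gives the tight answer for planar graphs and trees.

\subsection{Preliminaries}

We use the model of~\cite{ACY} and the notation of~\cite{DPR}. Constants hidden in $O$, $\Omega$ and $\Theta$ are absolute. In particular, $C$ and $L$ may depend on $n$.

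\subsubsection{Inoculation game}

The game is played on a connected graph $G=(V,E)$ with $n$ nodes. Throughout, $\Delta\ge2$ is an integer upper bound on the degrees. For $A\subseteq V$, the set $N[A]$ consists of $A$ and all neighbors of its nodes. A set is \emph{connected} if it induces a connected subgraph. Two sets are \emph{anticomplete} if they are disjoint and no edge joins them.

\begin{definition}[Inoculation game]
Under the strategy profile $\vect a\in[0,1]^n$, each node $i$ independently becomes \emph{secure} with probability $a_i$, at cost $C>0$. The insecure nodes induce the \emph{attack graph}. A node is then chosen uniformly from $V$. If it is insecure, every node in its component of the attack graph pays $L>0$. The profile is \emph{pure} if $\vect a\in\{0,1\}^n$.
\end{definition}

Let $S(i)$ be the expected size of the component of $i$ in the attack graph, given that $i$ is insecure. Node $i$ has expected cost $Ca_i+(1-a_i)LS(i)/n$, and $\cost(\vect a)$ is the sum of these costs.

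\subsubsection{Nash equilibria}

A profile is a \emph{Nash equilibrium} if no node can lower its expected cost on its own. Put $t=Cn/L$.

\begin{theorem}[\cite{ACY}]\label{th:char}
A profile $\vect a$ is a Nash equilibrium if and only if $S(i)\le t$ whenever $a_i<1$, and $S(i)\ge t$ whenever $a_i>0$.
\end{theorem}

In an equilibrium, node $i$ thus pays $\min\{C,LS(i)/n\}$. If $t\ge n$, the profile in which nobody inoculates is an equilibrium. If $t\le1$, the profile in which everybody inoculates is one. In both cases the cost is $\min\{C,L\}n$, so we concentrate on $1\le t\le n$.

\subsubsection{Price of Anarchy}

Let $\opt(G)$ be the minimum cost of a profile. The PoA is the largest cost of a Nash equilibrium, pure or mixed, divided by $\opt(G)$.

\begin{definition}[Gap]
The \emph{gap} of $G$ is the factor lost in \eqref{eq:ub}:
\[
\gap(G)=\frac{\min\{C,L\}\,n}{\max_{\vect a:\ \text{Nash eq.}}\cost(\vect a)}\ \ge 1 .
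\]
\end{definition}

Upper bounds on the gap are lower bounds on the PoA.

\subsection{Summary of results}

We state the results here, with an outline of each argument. Full proofs are in Sections~\ref{sec:lower} and~\ref{sec:cheap}.

\subsubsection{Expensive equilibria in every graph}

\begin{theorem}\label{th:main}
Let $G$ be a connected $n$-node graph of maximum degree at most $\Delta$, and let $1\le t\le n$. Then $G$ has a pure Nash equilibrium of cost at least
\[
\frac{Cn}{\min\{23\Delta,\ 5n^{1/3},\ t,\ 4n/t\}} .
\]
\end{theorem}

The terms $t$ and $4n/t$ are easy. They give a bounded gap only when $t$ is bounded or $C/L$ is bounded away from zero. The point of the first two terms is that they do not depend on the costs.

\begin{proof}[Proof Idea]
We look for an induced subgraph whose components have at most $t$ nodes and are as large as possible, and extend it to an equilibrium. Suppose we make a connected set of $\tau=\lfloor t\rfloor$ nodes one of these components. Its neighbors must inoculate, and this may cut off about $\Delta^2\tau$ further components, each with up to $\tau$ nodes. We need a set that does much less damage.

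Start a random walk at a fixed node, and let it die with probability at least $1/2$ at each step. Roughly speaking, we choose the set whose neighborhood the walk is \emph{least likely} to reach. If this set cut off many nodes, the region cut off would hold many disjoint candidates. The walk is too short-lived to approach more than $O(\Delta)$ of them on average, so one of them would be a better choice.
\end{proof}

\begin{cor}\label{cor:poa}
For every connected graph $G$ of maximum degree at most $\Delta$ and all $C,L>0$,
\[
\frac1{23\Delta}\cdot\frac{\min\{C,L\}\,n}{\opt(G)}\ \le\ \poa(G)\ \le\ \frac{\min\{C,L\}\,n}{\opt(G)} .
\]
Moreover, fix $G$ and $L$, and write $\poa_C$ for the PoA at inoculation cost $C$. If $0<C'\le C\le L$, then
\[
\frac{1}{23\Delta}\cdot\frac{C'}{C}\,\poa_C\ \le\ \poa_{C'}\ \le\ 23\Delta\,\poa_C .
\]
\end{cor}

The second statement is a version, for all graphs of bounded degree and all cost ratios, of the stability under a change of costs that is studied in~\cite{DPR}.

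The random walk argument also proves a purely graph-theoretic statement.

\begin{theorem}\label{th:packing}
Let $2\le\tau\le n$ be an integer. Every connected $n$-node graph of maximum degree at most $\Delta$ contains at least $n/(7\Delta^2\tau)$ pairwise anticomplete connected sets of $\tau$ nodes each. The bound is best possible up to the constant.
\end{theorem}

The obvious greedy argument gives only $\Omega(n/(\Delta^2\tau^2))$ sets. For instance, it does not show that a connected cubic graph has two anticomplete connected sets of linear size.

\subsubsection{Graphs in which every equilibrium is cheap}

\begin{theorem}\label{th:cheap}
For all $n$, $\Delta\ge2$ and $1\le t\le n$, there are connected $n$-node graphs $G_1$, $G_2$ and an $n$-node tree $T$, all of maximum degree at most $\Delta$, such that
\begin{align*}
\gap(G_1)&=\Omega\bigl(\min\{\Delta,\ \sqrt t,\ n/t\}\bigr),\\
\gap(G_2)&=\Omega\bigl(\min\{\Delta/\log\Delta,\ n^{1/3},\ t,\ n/t\}\bigr),\\
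\gap(T)&=\Omega\bigl(\min\{\sqrt\Delta,\ \sqrt t,\ n/t\}\bigr).
\end{align*}
\end{theorem}

\begin{proof}[Proof Idea]
Almost all nodes lie on pendant paths that are much shorter than $t$. Such a node pays a lot only if it is connected to, or next to, the component of the hub from which its path hangs. We join the hubs into cliques or into an expander. Then the insecure hubs fall into few components, and the equilibrium condition keeps these components small in expectation.
\end{proof}

A \emph{fractional} equilibrium, in which $0<a_i<1$ for all $i$, always costs exactly $Cn$~\cite{DPR}. So there are trees that have no fractional equilibrium, and on which no equilibrium comes within a prescribed constant factor of that cost.

\begin{cor}\label{cor:tight}
Let $1\le t\le n$ and $M=\min\{\Delta,n^{1/3},t,n/t\}$. The largest gap of a connected $n$-node graph of maximum degree at most $\Delta$ is $O(M)$ and $\Omega(M/\log\Delta)$. It is $\Theta(M)$ if $t\ge\min\{\Delta^2,n^{2/3}\}$ or $M\le\Delta/\log\Delta$. In particular:
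\begin{enumerate}
\item if $C\le L$ and $n\ge(L/C)^3$, the largest gap is $\Theta(\min\{\Delta,L/C\})$;
\item with no restriction on the degrees, the largest gap is $\Theta(\min\{n^{1/3},t,n/t\})$.
\end{enumerate}
\end{cor}

The first case covers the standing assumption of~\cite{DPR} that $C$ and $L$ are constants and $n$ is large. We have not determined the logarithmic factor in the range that Corollary~\ref{cor:tight} leaves open.

\subsection{Related work}

Aspnes, Chang and Yampolskiy~\cite{ACY} introduced the game, proved Theorem~\ref{th:char}, and obtained pure equilibria by letting nodes give up protection one at a time. Lemma~\ref{lem:extend} below is that argument. They also showed that finding the most expensive pure equilibrium is NP-hard. The influence of graph parameters on the PoA was raised by Chen, David and Kempe~\cite{CDK}. Equilibria have been analyzed for particular families, including grids~\cite{MSW}, expanders~\cite{KRSS}, and cliques and stars~\cite{MPSW}.

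The closest work is~\cite{DPR}. Its Theorems~5 and~6 show that stars and vertex-transitive graphs have gap $1$, by solving for a symmetric fractional equilibrium. We are not aware of an earlier bound on the gap of all bounded degree graphs that is uniform in the costs, or of earlier graphs with unbounded gap.

For $\tau=2$, Theorem~\ref{th:packing} concerns induced matchings. For large $\Delta$, Joos~\cite{Joos} proved the sharp bound $n/((\lceil\Delta/2\rceil+1)(\lfloor\Delta/2\rfloor+1))$ in graphs without isolated nodes. His examples attach leaves to a clique, or to a graph with small independence number. Our graphs $G_1$ and $G_2$ have the same shape, with paths in place of leaves, and the work lies in controlling their mixed equilibria. We have not found the case of general $\tau$ in the literature.

Choosing a subgraph so that one component of the remainder is as large as possible is a classical method for finding non-separating subgraphs; see, for example,~\cite{TT}. Lemma~\ref{lem:key} follows this pattern, with a hitting probability in place of the size of the component.

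\section{Expensive equilibria in terms of maximum degree and order}\label{sec:lower}

This section proves Theorems~\ref{th:main} and~\ref{th:packing} and Corollary~\ref{cor:poa}.

\begin{remark}\label{rem:units}
Scaling $C$ and $L$ together changes neither the equilibria nor the gap. In all proofs with $1\le t\le n$ we therefore take $L=n$ and $C=t$. In an equilibrium, node $i$ then pays $\min\{t,S(i)\}$, and the benchmark $Cn$ equals $tn$. We write $\tau=\lfloor t\rfloor\ge t/2$, and $W$ for the largest cost of a pure equilibrium.
\end{remark}

A \emph{cluster} is a connected set of exactly $\tau$ nodes. A set $A$ is \emph{admissible} if each component of $G[A]$ has at most $\tau$ nodes. Let $Q(A)$ be the sum of the squares of the sizes of these components.

\begin{lemma}\label{lem:extend}
If $A$ is admissible, then $W\ge Q(A)$. If $K_1,\dots,K_m$ are pairwise anticomplete clusters, then $W\ge\tau\,|N[K_1\cup\dots\cup K_m]|$.
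\end{lemma}

\begin{proof}
Extend $A$ to a maximal admissible set $A'$, and inoculate exactly the nodes outside $A'$. A node of $A'$ has $S(i)\le\tau\le t$. By maximality, every other node has $S(i)\ge\tau+1>t$. So this profile is an equilibrium. Each node of $A$ pays at least the size of its component in $G[A]$, which proves the first claim.

For the second, take $A=K_1\cup\dots\cup K_m$. Each $K_j$ is then a component of $G[A']$. Its nodes pay $\tau$, and its other neighbors are secure and pay $t\ge\tau$.
\end{proof}

The next two lemmas concern only graphs and an integer $\tau\ge2$. A \emph{pointed cluster} is a pair $(K,x)$, where $K$ is a cluster and $x\in K$. Its \emph{body} is $K\setminus\{x\}$, which need not be connected. A star has no two disjoint clusters, but it has many with disjoint bodies. Working with bodies in this way saves a factor $\Delta$ in the next lemma.

\begin{lemma}\label{lem:split}
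A connected graph with $N$ nodes contains $m$ pointed clusters with pairwise disjoint bodies, for some $m$ with $N<(2m+1)\tau$.
\end{lemma}

\begin{proof}
Take a rooted spanning tree. While the tree has at least $\tau$ nodes, choose a deepest node $x$ whose subtree has at least $\tau$ nodes. The subtrees of the children of $x$ have at most $\tau-1$ nodes each, and at least $\tau-1$ nodes in total. Select them one at a time until the total reaches $\tau-1$. The selected subtrees have fewer than $2\tau$ nodes, and together with $x$ they contain a cluster $K\ni x$. Record $(K,x)$ and delete the selected subtrees, keeping $x$.

The recorded bodies are disjoint, each round deletes fewer than $2\tau$ nodes, and fewer than $\tau$ nodes remain at the end.
\end{proof}

\begin{lemma}\label{lem:key}
Let $F$ be a connected graph with $N\ge\tau$ nodes and maximum degree at most $\Delta$. There are a cluster $K$ and a set $R$ anticomplete to $K$ such that $|R|\ge N-11\Delta\tau$ and $F[R]$ has at most $\Delta^2$ components.
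\end{lemma}

\begin{proof}
Fix a node $r$, and consider the following walk $w_0=r,w_1,w_2,\dots$. From its current node it moves to each neighbor with probability $1/(2\Delta)$. With the remaining probability, which is at least $1/2$, it dies. For a pointed cluster $(K,x)$, let $\varphi(K,x)$ be the probability that the walk visits $N[K\setminus\{x\}]$. This is positive because $F$ is connected. Choose $(K,x)$ to minimize it, and put $\varphi=\varphi(K,x)$ and $Z=N[K\setminus\{x\}]$.

Since $\tau\ge2$, the node $x$ has a neighbor in the body. Thus $K\subseteq Z\subseteq N[K]$, and $Z$ is connected. Let $B$ be the node set of the component of $F-Z$ that contains $r$, with $B=\emptyset$ if $r\in Z$. Let $U=V(F)\setminus B$. Every component of $F-Z$ has a neighbor in $Z$, so $U$ is connected. Let $\theta$ be the first time at which the walk is in $U$, with $\theta=\infty$ if there is none. The first node of $U$ that the walk visits lies in $Z$, so
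\[
\Pr(\theta<\infty)=\varphi .
\]

Apply Lemma~\ref{lem:split} to $F[U]$. We get pointed clusters $(K_i,x_i)$, for $1\le i\le m$, with disjoint bodies inside $U$ and with $|U|<(2m+1)\tau$. Let $f(u)$ be the number of indices $i$ such that $u\in N[K_i\setminus\{x_i\}]$, where neighborhoods are taken in $F$. Then
\[
\sum_{i=1}^m\varphi(K_i,x_i)\le\E\sum_{j}f(w_j),
\]
where $j$ runs over the times at which the walk is alive. The bodies are disjoint subsets of $U$, so $f(u)\le|N[\{u\}]\cap U|$. We bound the times before and after $\theta$ separately.

\begin{itemize}
\item If $j<\theta$, then $w_j\notin U$, so $f(w_j)$ is at most the number of neighbors of $w_j$ in $U$. That number is $2\Delta$ times the conditional probability that the next step enters $U$. Hence
\[
\E\sum_{j<\theta}f(w_j)\le2\Delta\sum_{j\ge0}\Pr(\theta=j+1)\le2\Delta\varphi .
\]

\item Given $\theta<\infty$, the expected number of times $j\ge\theta$ at which the walk is alive is at most $2$. Since $f\le\Delta+1$, these times contribute at most $2(\Delta+1)\varphi$.
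\end{itemize}
Adding the two estimates gives
\begin{equation}\label{eq:walk}
\sum_{i=1}^m\varphi(K_i,x_i)\le(4\Delta+2)\,\varphi .
\end{equation}
By minimality, each term on the left is at least $\varphi$. So $m\le4\Delta+2$ and $|U|<(8\Delta+5)\tau$.

Let $R$ be obtained from $B$ by deleting the neighbors of $x$. Then $R$ is anticomplete to $K$. Since $\Delta,\tau\ge2$, we have
\[
|R|\ge N-(8\Delta+5)\tau-\Delta\ge N-11\Delta\tau .
\]
Finally, $B$ is connected or empty, and we deleted at most $\Delta$ nodes from it. If we deleted any, each component of $F[R]$ contains a neighbor of a deleted node. So there are at most $\Delta^2$ components.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:main}}]
We prove the four bounds on $W$ in turn.

\medskip\noindent\emph{The terms $t$ and $4n/t$.}
Every node pays at least $1$, so $W\ge n=tn/t$. A single cluster is admissible, so $W\ge\tau^2\ge t^2/4=tn/(4n/t)$.

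\medskip\noindent\emph{The term $23\Delta$.}
If $\tau=1$, then $t<2$ and the bound $W\ge n$ suffices. Assume $\tau\ge2$ and put $\beta=\tau/(23\Delta)$. We claim that every connected graph $F$ with $N$ nodes and maximum degree at most $\Delta$ has an admissible set $A$ with
\[
Q(A)\ge
\begin{cases}
2\beta N-\beta^2&\text{if }N<\tau,\\
2\beta N&\text{if }N\ge\tau .
\end{cases}
\]
If $N<\tau$, take all nodes and use $N^2\ge2\beta N-\beta^2$. Otherwise take $K$ and $R$ from Lemma~\ref{lem:key}, and apply induction on $N$ to each component of $F[R]$. Let $A$ be the union of $K$ and the resulting sets. These sets are pairwise anticomplete, so $A$ is admissible and
\begin{align*}
Q(A)&\ge\tau^2+2\beta|R|-\Delta^2\beta^2\\
&\ge2\beta N+\tau^2\Bigl(1-\frac{22}{23}-\frac1{23^2}\Bigr)\ \ge\ 2\beta N .
\end{align*}
This proves the claim. Since $n\ge\tau$, Lemma~\ref{lem:extend} gives $W\ge2\beta n\ge tn/(23\Delta)$.

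\medskip\noindent\emph{The term $5n^{1/3}$.}
Take a maximal family of pairwise anticomplete clusters, and let $Z$ be the union of their closed neighborhoods. By Lemma~\ref{lem:extend}, $|Z|\le W/\tau$. If $|Z|\ge n/2$, then $W\ge tn/4$ and we are done. So assume $|Z|<n/2$, and let $p$ be the number of components of $G-Z$. By maximality, each of them has fewer than $\tau$ nodes. Lemma~\ref{lem:extend} and the Cauchy--Schwarz inequality give
\[
W\ge Q(V\setminus Z)\ge\frac{n^2}{4p}.
\]

It remains to bound $p$. Consider a component of $G[Z]$, with $N$ nodes. It contains a cluster, so $N\ge\tau$. A walk around a spanning tree lists its nodes in a sequence of length at most $2N$. Cut this sequence into at most $\lceil2N/\tau\rceil\le3N/\tau$ intervals of length at most $\tau$, and extend the node set of each interval to a cluster. In this way $Z$ is covered by at most $3|Z|/\tau\le3W/\tau^2$ clusters.

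By Lemma~\ref{lem:extend}, the closed neighborhood of each of these clusters has at most $W/\tau$ nodes. Every component of $G-Z$ contains a neighbor of $Z$, so $p\le3W^2/\tau^3$. Therefore $12W^3\ge n^2\tau^3$, and
\[
W\ge\frac{t\,n^{2/3}}{2\cdot12^{1/3}}\ge\frac{tn}{5n^{1/3}} .\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:poa}}]
The first statement follows from Theorem~\ref{th:main} and \eqref{eq:ub}, since the gap is $1$ when $t\notin[1,n]$. For the second, the cost of a fixed profile has the form $Cy+z$ with $y,z\ge0$. Hence $\opt$ is nondecreasing in $C$, while $\opt/C$ is nonincreasing. So $g(C)=Cn/\opt$ satisfies
\[
(C'/C)\,g(C)\le g(C')\le g(C).
\]
Now apply the first statement at $C$ and at $C'$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:packing}}]
We use induction on $n$. Take $K$ and $R$ from Lemma~\ref{lem:key}. The components of $G[R]$ with fewer than $\tau$ nodes have at most $\Delta^2\tau$ nodes in total. Apply induction to the other components and add $K$. Since $11\Delta\le6\Delta^2$, the number of sets obtained is at least
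\[
1+\frac{n-11\Delta\tau-\Delta^2\tau}{7\Delta^2\tau}\ge\frac{n}{7\Delta^2\tau}.
\]

For sharpness we may assume $\Delta\ge3$, since no graph has more than $n/\tau$ disjoint clusters. Let $k=\lfloor(\Delta-1)/2\rfloor$. Take $q$ cliques of $k$ nodes each, and join consecutive cliques by a single edge. Attach $k$ pendant paths of $\tau-1$ nodes to every clique node. This graph has maximum degree at most $\Delta$ and has $n\ge qk^2\tau/2$ nodes. Every cluster meets a clique, and anticomplete clusters cannot meet the same clique. So there are at most $q=O(n/(\Delta^2\tau))$ pairwise anticomplete clusters.
\end{proof}

\begin{remark}
The equilibrium can be found in polynomial time, with a worse constant. The proof of \eqref{eq:walk} did not use minimality, so it applies to any pointed cluster $(K,x)$. If $m\ge8\Delta+4$, some $(K_i,x_i)$ has at most half the hitting probability of $(K,x)$, and we switch to it. Hitting probabilities are solutions of linear systems and are at least $(2\Delta)^{-n}$. After $O(n\log\Delta)$ switches we therefore have $m<8\Delta+4$, which gives Lemma~\ref{lem:key} with a larger constant in place of $11$. This yields an $O(\Delta)$-approximation algorithm for the cost of the worst equilibrium.
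\end{remark}

\section{Graphs with only cheap equilibria}\label{sec:cheap}

This section proves Theorem~\ref{th:cheap} and Corollary~\ref{cor:tight}. We keep the units of Remark~\ref{rem:units}.

All three constructions have the same form. Let $H$ be a connected graph on $h\le n$ nodes, called \emph{hubs}, and let $d\ge1$ be an integer. Divide $n-h$ new nodes as evenly as possible among $hd$ paths, called \emph{legs}, some of which may be empty. Give $d$ legs to each hub, and join the hub to one end of each of its nonempty legs. Call the resulting $n$-node graph $H^{(d)}$. Each leg has at most
\[
s=\frac{n}{hd}+1
\]
nodes. Given a profile, let $X$ be the number of insecure hubs. Let $Y$ be the number of insecure nodes whose component in the attack graph contains a hub.

\begin{lemma}\label{lem:legs}
Every Nash equilibrium of $H^{(d)}$ has cost at most $th+ns+t\,(d\,\E X+\E Y)$.
\end{lemma}

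\begin{proof}
The hubs pay at most $th$ in total. Consider a leg $v_1,\dots,v_j$ attached at $v_1$ to a hub $v_0$. Let $\mathcal E_i$ be the event that $v_0,\dots,v_i$ are all insecure. Let $D$ be the size of the component of $v_0$ in the attack graph after we delete this leg and make $v_0$ insecure. Then $\E D\le S(v_0)$, and $D$ is independent of the choices of $v_0,\dots,v_j$.

Suppose $v_i$ is insecure, where $i\ge1$. Its component has at most $s$ nodes in the leg. Outside the leg it has $D$ nodes if $\mathcal E_{i-1}$ occurs, and none otherwise. If $\Pr(\mathcal E_{i-1})>0$, then $a_{v_0}<1$, so $S(v_0)\le t$ by Theorem~\ref{th:char}. In every case,
\[
S(v_i)\le s+t\Pr(\mathcal E_{i-1}),
\]
and $v_i$ pays at most this amount. Now sum over all nodes of all legs. The terms $\Pr(\mathcal E_0)$ add up to at most $d\,\E X$. The terms $\Pr(\mathcal E_i)$ with $i\ge1$ add up to at most $\E Y$, because $v_i$ is counted by $Y$ whenever $\mathcal E_i$ occurs.
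\end{proof}

\begin{lemma}\label{lem:cliques}
Let $k$ be an integer with $2\le k\le\min\{\sqrt t,n/t\}$. There are a connected $n$-node graph of maximum degree at most $2k+1$ and an $n$-node tree of maximum degree at most $k^2+2$, both with gap at least $k/8$.
\end{lemma}

\begin{proof}
Let $q=\lceil n/(kt)\rceil\le2n/(kt)$. Let $H$ consist of $q$ cliques of $c$ nodes each, with consecutive cliques joined by a single edge. Take $(c,d)=(k,k)$ for the first graph and $(c,d)=(1,k^2)$ for the tree. In both cases $h\le qk\le2n/t\le n$ and $hd=qk^2$. Hence $s\le t/k+1\le2t/k$. The degrees in $H^{(d)}$ are at most $c+1+d$, as required.

Fix an equilibrium and one of the $q$ cliques, $\Gamma$. Let $Y_\Gamma$ count the insecure nodes whose component meets $\Gamma$. If $a_u=1$ for all $u\in\Gamma$, then $Y_\Gamma=0$. Otherwise choose $u\in\Gamma$ with $a_u<1$. Making $u$ insecure can only increase $Y_\Gamma$. When $u$ is insecure, $Y_\Gamma$ is the size of the component of $u$, because $\Gamma$ is a clique. Since the nodes choose independently, $\E Y_\Gamma\le S(u)\le t$.

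Summing over the cliques gives $\E Y\le qt$. By Lemma~\ref{lem:legs}, together with $X\le h$ and $k^2\le t$, the cost of the equilibrium is at most
\[
2tqk^2+\frac{2tn}{k}+qt^2\le3qt^2+\frac{2tn}k\le\frac{8tn}{k}.\qedhere
\]
\end{proof}

For smaller $t$ we also need most hubs to be secure. An expander forces this. We use Harris's inequality~\cite{Harris}: if $f$ and $g$ are nondecreasing functions of the same finite family of independent $\{0,1\}$-valued random variables, then $\E[fg]\ge\E f\cdot\E g$.

\begin{lemma}\label{lem:expander}
Let $k$ be an integer with $2\le k\le\min\{n^{1/3},t,n/t\}$. There is a connected $n$-node graph of maximum degree $O(k\log k)$ with gap at least $k/86$.
\end{lemma}

\begin{proof}
Put $h=\lceil n/k\rceil$, $\alpha=\lceil h/k\rceil$ and $d=\lceil k^2/t\rceil$. Then
\[
h\le\frac{2n}k,\qquad \alpha\le\frac{3n}{k^2},\qquad d\le k,\qquad s\le\frac kd+1\le\frac{2t}k .
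\]
A hub and its legs together have at most $1+ds\le1+k+d\le3k$ nodes.

\medskip\noindent\emph{The hub graph.}
Start with a path on $h$ nodes. Take $\lceil3k\ln(ek)\rceil$ independent uniformly random permutations $\pi$ of the nodes. Add all edges $\{u,\pi(u)\}$, discarding loops and repeated edges. For disjoint sets $A,B$ of size $\alpha$, a single permutation satisfies $\pi(A)\cap B=\emptyset$ with probability at most $(1-\alpha/h)^\alpha\le e^{-\alpha/k}$. There are at most $(eh/\alpha)^{2\alpha}\le(ek)^{2\alpha}$ such pairs. So the probability that some pair is anticomplete is at most $(ek)^{2\alpha}(ek)^{-3\alpha}<1$. Fix an outcome $H$ with no such pair. The graph $H^{(d)}$ has maximum degree $O(k\log k)$.

For every set $I$ of hubs, all but at most $3\alpha$ nodes of $I$ lie in a single component of $H[I]$. Indeed, if some component has at least $\alpha$ nodes, then fewer than $\alpha$ nodes of $I$ lie outside it. If all components are smaller than $\alpha$ and $|I|\ge3\alpha$, then some union of components has between $\alpha$ and $2\alpha$ nodes. This union is anticomplete to the rest of $I$, which is impossible.

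\medskip\noindent\emph{The equilibria.}
Fix an equilibrium of $H^{(d)}$, and let $\mu=\E X$. We show that
\begin{equation}\label{eq:XY}
\mu\le6\alpha+4t\qquad\text{and}\qquad\E Y\le18\alpha k+2t .
\end{equation}
If $\mu\le6\alpha$, both bounds follow from $Y\le3kX$. So assume $\mu>6\alpha$, and write $z_+=\max\{z,0\}$.

In every outcome with $X>3\alpha$, one component of the attack graph contains at least $X-3\alpha$ hubs. It also contains at least $Y-9\alpha k$ nodes, since the other insecure hubs and their legs have at most $3\alpha\cdot3k$ nodes. Let $J$ be the sum, over the insecure hubs, of the sizes of their components. Then
\[
J\ge(X-3\alpha)_+^2\qquad\text{and}\qquad J\ge(X-3\alpha)_+\,(Y-9\alpha k)_+ .
\]
On the other hand, Theorem~\ref{th:char} gives
\[
\E J=\sum_{u\in V(H)}(1-a_u)S(u)\le t\mu .
\]
The first lower bound on $J$ and Jensen's inequality give $t\mu\ge(\mu-3\alpha)^2\ge\mu^2/4$, so $\mu\le4t$. Both $X$ and $Y$ are nondecreasing in the set of insecure nodes. So the second lower bound and Harris's inequality give $t\mu\ge(\mu/2)(\E Y-9\alpha k)$, that is, $\E Y\le9\alpha k+2t$. This proves \eqref{eq:XY}.

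Now use $\alpha k\le3n/k$, $k^2\le n/k$ and $t\le n/k$. We get
\[
d\mu\le6\alpha k+4t\Bigl(\frac{k^2}t+1\Bigr)\le\frac{26n}k,\qquad \E Y\le\frac{56n}{k}.
\]
By Lemma~\ref{lem:legs}, the equilibrium costs at most $(2+2+26+56)\,tn/k=86\,tn/k$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:cheap}}]
Use Lemma~\ref{lem:cliques} for $G_1$ and $T$, and Lemma~\ref{lem:expander} for $G_2$. In each case take the largest $k$ that satisfies the hypothesis of the lemma and keeps its degree bound at most $\Delta$. This $k$ is within a constant factor of the minimum in the theorem. If there is no such $k\ge2$, that minimum is $O(1)$, and a path suffices because every gap is at least $1$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:tight}}]
The upper bound is Theorem~\ref{th:main}. The graph $G_2$ has gap $\Omega(M/\log\Delta)$, and gap $\Omega(M)$ if $M\le\Delta/\log\Delta$. If $t\ge\min\{\Delta^2,n^{2/3}\}$, then $\sqrt t\ge M$, so $G_1$ has gap $\Omega(M)$. In case~1 we have $n/t=L/C\le n^{1/3}$, so $t\ge n^{2/3}$ and $M=\min\{\Delta,L/C\}$. For case~2, use $G_2$ with $\Delta=n$.
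\end{proof}

\appendix

\section{Planar graphs and trees}\label{sec:other}

For planar graphs the dependence on the degree drops from $\Delta$ to $\sqrt\Delta$, and the bounds match for all parameters.

\begin{theorem}\label{th:planar}
Let $G$ be a connected planar $n$-node graph of maximum degree at most $\Delta$, and let $1\le t\le n$. Then $G$ has a pure Nash equilibrium of cost at least
\[
\frac{Cn}{32\min\{\sqrt\Delta,\ \sqrt t,\ n/t\}} .
\]
\end{theorem}

The tree $T$ of Theorem~\ref{th:cheap} shows that this is tight up to the constant, even if mixed equilibria are allowed.

For $C\ge L$, Theorems~9 and~10 of~\cite{DPR} state that planar graphs have PoA $\Omega(n^{1/3})$ and trees have PoA $\Omega(\sqrt n)$. When the degree is bounded, these bounds extend to all costs, with $t$ in place of $n$.

\begin{cor}\label{cor:families}
Let $1\le t\le n$. Every connected planar $n$-node graph of maximum degree at most $\Delta$ has PoA $\Omega(t^{1/3}/\sqrt\Delta)$. Every $n$-node tree of maximum degree at most $\Delta$ has PoA $\Omega(\sqrt{t/\Delta})$.
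\end{cor}

\subsection{Equilibria of planar graphs}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:planar}}]
We use the units of Remark~\ref{rem:units}. The term $n/t$ follows from Theorem~\ref{th:main}.

Take a depth-first search tree of $G$. While at least $\tau$ nodes remain, choose a deepest node whose remaining subtree has at least $\tau$ nodes, and remove that subtree. This produces connected \emph{parts} $P_1,\dots,P_m$ with roots $x_1,\dots,x_m$, where $m\ge1$. Fewer than $\tau$ nodes are left over.

Deleting $x_i$ splits the tree on $P_i$ into \emph{branches}, each with fewer than $\tau$ nodes. Call a branch \emph{whole} if it contains all descendants of its nodes in the original tree. A branch that is not whole contains the parent of some $x_j$. The branches are disjoint, so at most $m$ of them are not whole. The number of nodes outside whole branches is therefore at most $m+m(\tau-1)+\tau\le2m\tau$. Let $\ell_i\le\Delta$ be the number of whole branches in $P_i$, and let $\ell=\sum_i\ell_i\le m\Delta$.

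In each $P_i$ choose a cluster $K_i$ containing $x_i$. Then $|N[K_i]\cap P_i|\ge\max\{\tau,\ell_i\}$. Contracting the parts and deleting the leftover nodes gives a planar graph, which is $4$-colorable. Parts of the same color are pairwise anticomplete. Applying Lemma~\ref{lem:extend} to the best color class gives
\begin{equation}\label{eq:color}
W\ge\frac\tau4\sum_{i=1}^m\max\{\tau,\ell_i\}\ge\frac\tau4\max\{m\tau,\ell\}.
\end{equation}
If $m\tau\ge n/4$, then $W\ge\tau n/16\ge tn/32$, and we are done.

Otherwise the whole branches contain at least $n/2$ nodes. Every edge of $G$ joins an ancestor to a descendant in the depth-first search tree, so the whole branches are pairwise anticomplete. Their union is admissible, and the Cauchy--Schwarz inequality gives $W\ge n^2/(4\ell)$. Multiplying this by \eqref{eq:color}, we obtain
\[
W^2\ge\frac{\tau n^2}{16}\max\Bigl\{\frac{m\tau}{\ell},1\Bigr\}\ge\frac{\tau^2n^2}{16\min\{\Delta,\tau\}} .
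\]
Hence $W\ge tn/(8\min\{\sqrt\Delta,\sqrt t\})$.
\end{proof}

\subsection{The PoA for all costs}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:families}}]
By Theorem~\ref{th:planar}, $W\ge tn/(32\sqrt\Delta)$, so it suffices to bound the optimum. As in~\cite{DPR}, we use separators. If inoculating $\gamma$ nodes leaves components of at most $b$ nodes, then $\opt(G)\le t\gamma+nb$.

For every $b\ge1$, a planar graph has a set of $O(n/\sqrt b)$ nodes whose removal leaves components of at most $b$ nodes~\cite{LT}. Taking $b=t^{2/3}$ gives $\opt(G)=O(nt^{2/3})$.

For a tree, run the procedure in the preceding proof with $b=\lceil\sqrt t\rceil$ in place of $\tau$, and inoculate the roots of the parts. There are at most $n/b$ of them, and each remaining component has fewer than $b$ nodes. Hence $\opt(G)\le3n\sqrt t$.
\end{proof}

\end{document}
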